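# A Short Convergence Proof for a Two-Step Newton-Type Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Iqbal, Arif, and Khan showed that their two-step Newton-type method for $Ax-|x|=b$ converges when the inverses of its corrector matrices have norm below $1/12$. We prove this theorem from a single identity for the residual, which shows that each step is shorter than the previous one by a fixed factor. The proof uses no auxiliary lemma and no solvability theorem, since it produces the solution as the limit of the iterates. It works with $1/8$ in place of $1/12$. As a consequence, the method converges from every starting point whenever $\|A^{-1}\|<1/3$.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we look for $x\in\mathbb R^n$ with

$$Ax-|x|=b, \tag{1}$$

where the absolute value is taken componentwise. Such systems are closely tied to linear complementarity problems; see [1] and the survey [2]. Mangasarian [3] introduced the generalized Newton method for (1) and proved convergence for $\|A^{-1}\|<1/4$. Bello Cruz, Ferreira, and Prudente [4] relaxed this condition to $\|A^{-1}\|<1/3$; see also [5, Remark 1]. Shi, Iqbal, Arif, and Khan [6] added a trapezoidal corrector to the method, and other quadrature rules have been used since, for example in [7].

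The convergence proofs in [3, 4, 6] estimate the distance from the iterates to a given solution. A complete proof along these lines needs a second argument to show that a solution exists, and this is supplied by the solvability theorem of [1]. The analysis in [6] also contains a nonsingularity lemma and an accumulation-point lemma, and it draws on three results from [3].

In this paper, we prove the main theorem of [6] by comparing each step with the one before it. One estimate then gives both existence and convergence, and none of the results above is needed. The underlying principle is classical. Geometric decay of the steps is the mechanism of Kantorovich-type theorems, such as the global theorem of Qi and Sun [8] for nonsmooth equations. The closest argument we know is that of Griewank, Bernt, Radons, and Streubel [9, Propositions 5.1 and 5.2], who use a nonsmooth mean value theorem to show that the one-step Newton method for piecewise linear systems reduces the residual under suitable norm conditions. Our contribution is to apply the principle to the two-step method, where it reduces to one identity that does not depend on the value of the predictor. The proof is in Section 3.

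We use the Euclidean norm and the induced matrix norm. A *sign matrix* is a diagonal matrix with diagonal entries in $\{-1,0,1\}$, and

$$S(x)=\operatorname{diag}(\operatorname{sign}(x)),\qquad \operatorname{sign}(0)=0. \tag{2}$$

Every sign matrix has norm at most $1$, and the triangle inequality in each component gives $\|\,|u|-|v|\,\|\le\|u-v\|$.

## 2. The Two-Step Method

Let $H(x)=Ax-|x|-b$. Starting from $x^0\in\mathbb R^n$, the method of [6] computes

$$y^k=(A-S(x^k))^{-1}b,\qquad x^{k+1}=x^k-4E_k^{-1}H(x^k),\qquad k=0,1,\dots, \tag{3}$$

with the corrector matrix

$$E_k=4(A-D_k),\qquad D_k=\tfrac14\bigl(S(x^k)+2S(x^k+y^k)+S(y^k)\bigr). \tag{4}$$

If $x^{k+1}=x^k$, then $x^k$ solves (1), and we continue the sequence as a constant. In terms of the step $d^k=x^{k+1}-x^k$, all that we use about the method is

$$(A-D_k)d^k=-H(x^k),\qquad \|D_k\|\le 1. \tag{5}$$

## 3. Convergence Analysis

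The hypothesis of [6, Theorem 1] is

$$\|(4A-S_1-2S_2-S_3)^{-1}\|<\tfrac1{12}\quad\text{for all sign matrices } S_1,S_2,S_3. \tag{6}$$

Under (6), the method is defined for every $x^0$, because both $4(A-S(x^k))$ and $E_k$ are among the matrices in (6). The following theorem needs a bound only along the iterates. The theorem of [6] is the case $\beta=1/12$.

**Theorem 1.** *Suppose that the iterates (3) are defined and that $\|E_k^{-1}\|\le\beta<1/8$ for all $k$. Then $x^k$ converges to a solution $x^*$ of (1).*

*Proof.* By (5), $H(x^k)+Ad^k=D_kd^k$, so

$$H(x^{k+1})=D_kd^k-\bigl(|x^{k+1}|-|x^k|\bigr). \tag{7}$$

Each of the two terms on the right has norm at most $\|d^k\|$. Since $d^{k+1}=-4E_{k+1}^{-1}H(x^{k+1})$, we obtain

$$\|d^{k+1}\|\le 4\beta\,\|H(x^{k+1})\|\le 8\beta\,\|d^k\|. \tag{8}$$

As $8\beta<1$, the series $\sum_k d^k$ converges absolutely, so $x^k$ has a limit $x^*$. Letting $k\to\infty$ in (7) gives $H(x^*)=0$. $\square$

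This completes the proof of the main theorem. The proof in [6] also notes that the error decreases linearly, and we recover this as a corollary. Its proof uses the error identity [6, (17)], estimated as in [4].

**Corollary 1.** *Under the assumptions of Theorem 1, $x^*$ is the only solution of (1), and*

$$\|x^{k+1}-x^*\|\le 8\,\|E_k^{-1}\|\,\|x^k-x^*\|\le 8\beta\,\|x^k-x^*\|. \tag{9}$$

*Proof.* Let $z$ be any solution. Then $H(x^k)=A(x^k-z)-(|x^k|-|z|)$, so (5) gives

$$(A-D_k)(x^{k+1}-z)=\bigl(|x^k|-|z|\bigr)-D_k(x^k-z).$$

The right side has norm at most $2\|x^k-z\|$, which proves (9) with $z$ in place of $x^*$. Hence $x^k\to z$, and so $z=x^*$. $\square$

The next result replaces the constant $1/13$ of [6, Corollary 1] by $1/3$, the constant known for the one-step method [4]. It also drops the assumption made there that the sign matrices are nonzero.

**Corollary 2.** *If $A$ is nonsingular and $\|A^{-1}\|<1/3$, then for every $b$ and $x^0$ the iterates (3) are defined and converge linearly to the unique solution of (1).*

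*Proof.* Put $\sigma=1/\|A^{-1}\|>3$. If $\|D\|\le1$, then $\|(A-D)v\|\ge(\sigma-1)\|v\|$ for all $v$. Taking $D=S(x^k)$ and then $D=D_k$ shows that both steps in (3) are defined and that $\|E_k^{-1}\|\le 1/(4(\sigma-1))<1/8$. Now apply Theorem 1 and Corollary 1. $\square$

*Remark 1.* The hypothesis in [6] is written in terms of the iterates but is quantified over sign matrices, so it can also be read in two weaker ways than (6). If it is imposed only along the iterates, Theorem 1 applies directly. If it is imposed only for $S_1=S_2=S_3$, the choice $S_1=S_2=S_3=0$ gives $\|A^{-1}\|<1/3$, and Corollary 2 applies.

*Remark 2.* The matrices $E_k$ take finitely many values. The bound in Theorem 1 therefore holds for some $\beta<1/8$ as soon as $\|E_k^{-1}\|<1/8$ for every $k$.

*Remark 3.* The proofs use $D_k$ only through (5). They remain valid when $D_k$ is any convex combination of sign matrices and $E_k=4(A-D_k)$. This covers every quadrature corrector of this form with nonnegative weights, including Simpson's rule.

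## 4. Numerical Examples

The following examples can be checked by hand. They satisfy our conditions but not those of [6].

*Example 1.* Let $n=1$, $A=7/2$, $b=0$, and $x^0>0$. Whenever $x^k>0$, we have $y^k=0$, $D_k=3/4$, and $E_k=11$, so

$$x^{k+1}=x^k-\frac4{11}\cdot\frac52\,x^k=\frac{x^k}{11}.$$

Here $\|E_k^{-1}\|=1/11$ lies between $1/12$ and $1/8$. The iterates $x^k$ converge linearly and never reach the solution $0$. By contrast, the one-step method terminates whenever it converges [5].

*Example 2.* Let $A=\operatorname{tridiag}(-1,5,-1)\in\mathbb R^{n\times n}$ with $n\ge2$. This matrix is symmetric, and its smallest eigenvalue is $5-2\cos(\pi/(n+1))>3$. Hence Corollary 2 applies for every $n$, $b$, and $x^0$. Condition (6) fails for $S_1=S_2=S_3=I$, because the smallest eigenvalue of $4(A-I)$ is $16-8\cos(\pi/(n+1))\le12$.

## 5. Conclusion

The convergence theorem for the two-step Newton-type method follows from identity (7) and a geometric series, with no prior knowledge that (1) is solvable. The argument applies whenever the iterates are defined and $\|E_k^{-1}\|<1/8$ for all $k$, and in particular whenever $\|A^{-1}\|<1/3$. We do not claim that these constants are optimal. Since the proof makes no use of the value of the predictor, an analysis that does use it might improve them.
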